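\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\J}{\operatorname{J}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\innp}[1]{\left\langle#1\right\rangle}

\begin{document}

\title{Short Proofs of the Weak and Strong Convergence of\\ Generalized Proximal Point Algorithms}
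\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ouyang proved five theorems on a proximal point algorithm with four real relaxation parameters. Two characterize the existence of a zero by the boundedness of the iterates, one gives weak convergence, and two give strong convergence. We prove all five, at full strength, from one elementary inequality. Strong convergence follows by absorbing the anchor term into the squared residual. It needs no preliminary proof of asymptotic regularity, no distinction of cases, and neither Suzuki's lemma nor Maing\'e's. A zero is found without truncating the operator, and varying stepsizes are handled by a single use of monotonicity.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\[
\boxed{\ \text{$\HH$ is a real Hilbert space and $A:\HH\to2^{\HH}$ is maximally monotone.}\ }
\]
Rockafellar's proximal point algorithm \cite{Rock} looks for a solution of $0\in Ax$ by iterating the resolvents $\J_{cA}=(\Id+cA)^{-1}$. Later authors added relaxation parameters, and also an anchor point that forces strong convergence. Ouyang \cite{Ouyang} brought these variants together in the scheme
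\begin{equation}\label{eq:scheme}
\boxed{\ (\forall k\in\NN)\quad x_{k+1}=\alpha_ku+\beta_kx_k+\gamma_k\J_{c_kA}x_k+\delta_ke_k.\ }
\end{equation}
Here the anchor $u$, the starting point $x_0$, and the errors $e_k$ lie in $\HH$, the stepsizes $c_k$ are positive, and $\alpha_k,\beta_k,\gamma_k,\delta_k$ are real. Earlier work falls into two groups.
\begin{enumerate}
\item For $\alpha_k=0$ and $\beta_k+\gamma_k=1$, weak convergence was proved by Rockafellar \cite{Rock}, by Eckstein and Bertsekas \cite{EB}, and by Marino and Xu \cite{MX}.
\item For $\alpha_k+\beta_k+\gamma_k=1$ and $\sum_k\alpha_k=\infty$, strong convergence was proved by Xu \cite{Xu}, by Marino and Xu \cite{MX}, and by Wang and Cui \cite{WC}, among others. The last of these papers is the closest to ours.
\end{enumerate}

\emph{Our aim is to give simpler proofs of all the main results of \cite{Ouyang}.} We keep their division into three groups.
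\begin{enumerate}
\item[\textbf{R1:}] Proposition~\ref{prop:bounded} and Theorem~\ref{thm:zero} contain \cite[Theorems~3.11 and 3.12]{Ouyang}, on boundedness and the existence of a zero. We test the iterates against the points $\J_{nA}0$. This replaces the truncation of $A$ and the sum theorem for maximally monotone operators.
\item[\textbf{R2:}] Theorem~\ref{thm:weak} contains \cite[Theorem~4.1]{Ouyang}, on weak convergence. Its hardest case reduces to the monotonicity inequality for two consecutive resolvent values.
\item[\textbf{R3:}] Theorem~\ref{thm:strong} contains \cite[Theorems~4.4 and 4.5]{Ouyang}, on strong convergence. When the residual $x_k-\J_{c_kA}x_k$ is small, the anchor term is almost nonpositive. When it is not, the decrease due to the resolvent outweighs that term. One inequality, \eqref{eq:absorb}, covers both situations.
\end{enumerate}
Remarks~\ref{rem:zero}, \ref{rem:weak}, and \ref{rem:strong} check that every case of the five theorems is covered. They also compare the proofs with earlier ones and identify the borrowed ideas. No result of \cite{Ouyang} is used.

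Section~\ref{sec:prelim} lists the tools. Section~\ref{sec:gppa} contains the basic inequality and R1, and Section~\ref{sec:conv} contains R2 and R3.

We write $\zer A=\{x\in\HH:0\in Ax\}$, and $\Pro_C$ for the projector onto a nonempty closed convex set $C$. The arrows $\to$ and $\weakly$ denote strong and weak convergence. ``Eventually'' means for all sufficiently large $k$. The symbol $(\epsilon_k)$ always denotes a summable sequence in $\RR_+=[0,\infty[$.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Limits of sequences}

The following lemma is standard. Its second part is a form of \cite[Lemma~2.5]{Xu}.

\begin{lemma}\label{lem:seq}
Let $(s_k)$ and $(\omega_k)$ be in $\RR_+$, and let $b\in\RR_+$.
\begin{enumerate}
\item If eventually $s_{k+1}\le s_k-\omega_k+\epsilon_k$, then $(s_k)$ converges and $\sum_k\omega_k<\infty$.
\item If eventually $s_{k+1}\le(1-a_k)s_k+a_kb+\epsilon_k$ with $a_k\in[0,1]$, then $(s_k)$ is bounded. If also $\sum_ka_k=\infty$, then $\limsup_ks_k\le b$.
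\end{enumerate}
\end{lemma}

\begin{proof}
(i): The sequence $s_k+\sum_{j<k}\omega_j+\sum_{j\ge k}\epsilon_j$ is nonnegative and eventually nonincreasing.

(ii): The numbers $t_k:=\max\{s_k-b,0\}$ eventually satisfy $t_{k+1}\le t_k-a_kt_k+\epsilon_k$. By (i), $(t_k)$ converges and $\sum_ka_kt_k<\infty$. So the limit is $0$ if $\sum_ka_k=\infty$.
\end{proof}

\begin{fact}\label{fact:opial}
{\rm\cite[Lemmas~2.45 and 2.47]{BC}} Every bounded sequence in $\HH$ has a weakly convergent subsequence. Moreover (Opial's lemma), if a nonempty set $C\subseteq\HH$ contains all weak sequential cluster points of $(z_k)$, and $(\norm{z_k-p})$ converges for each $p\in C$, then $(z_k)$ converges weakly to a point of $C$.
\end{fact}

\subsection*{Maximally monotone operators}

\begin{fact}\label{fact:A}
\leavevmode
\begin{enumerate}
\item {\rm\cite[Proposition~23.10]{BC}} For $c>0$, the resolvent $\J_{cA}$ is single-valued and defined on all of $\HH$.
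\item {\rm\cite[Proposition~20.38(ii)]{BC}} If $w_n\in Az_n$, $w_n\to0$, and $z_n\weakly q$, then $q\in\zer A$.
\item {\rm\cite[Proposition~23.39 and Theorem~3.16]{BC}} The set $\zer A$ is closed and convex. If it is nonempty and $p=\Pro_{\zer A}u$, then $\innp{u-p,q-p}\le0$ for every $q\in\zer A$.
\end{enumerate}
\end{fact}

These two facts are the only results that we use without proof.

\section{Generalized proximal point algorithms}\label{sec:gppa}

Let $(x_k)$ be generated by \eqref{eq:scheme}. Set
\begin{gather*}
\sigma_k:=\beta_k+\gamma_k,\qquad \phi_k:=1-\sigma_k,\qquad \kappa_k:=\sigma_k^2-\beta_k^2=\gamma_k(2\beta_k+\gamma_k),\\
\xi_k:=\max\{\abs{\beta_k},\abs{\sigma_k}\}=\abs{\beta_k+\tfrac{\gamma_k}2}+\abs{\tfrac{\gamma_k}2},
\end{gather*}
where the last expression is the one used in \cite{Ouyang}. Set also
\[
y_k:=\J_{c_kA}x_k,\qquad r_k:=x_k-y_k,\qquad v_k:=\alpha_ku+\delta_ke_k,\qquad h_k:=v_k-\phi_ky_k.
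\]
In this notation the algorithm reads
\begin{equation}\label{eq:rec}
\boxed{\ r_k/c_k\in Ay_k\qquad\text{and}\qquad x_{k+1}=y_k+\beta_kr_k+h_k.\ }
\end{equation}

\subsection*{Boundedness}

Parts (ii) and (iii) of the next lemma are familiar; compare \cite[Lemma~3.2]{Ouyang}. It matters for R1 that the point $z$ in (i) is arbitrary.

\begin{lemma}\label{lem:basic}
Let $k\in\NN$.
\begin{enumerate}
\item For every $z\in\HH$,
\[
\norm{x_{k+1}-z}^2\le\sigma_k^2\norm{x_k-z}^2-\kappa_k\norm{r_k}^2-2\sigma_k\gamma_k\innp{r_k,y_k-z}+2\innp{v_k-\phi_kz,x_{k+1}-z}.
\]
\item If $p\in\zer A$ and $\kappa_k\ge0$, then
\[
\norm{x_{k+1}-p}^2\le\sigma_k^2\norm{x_k-p}^2-\kappa_k\norm{r_k}^2+2\innp{v_k-\phi_kp,x_{k+1}-p}.
\]
\item If $p\in\zer A$, then $\norm{r_k}\le\norm{x_k-p}$ and $\norm{x_{k+1}-p}\le\xi_k\norm{x_k-p}+\norm{v_k-\phi_kp}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $x_{k+1}-z=w+w'$, where $w:=\sigma_k(y_k-z)+\beta_kr_k$ and $w':=v_k-\phi_kz$. Expand
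\begin{align*}
\norm{w}^2&=\sigma_k^2\norm{y_k-z}^2+2\sigma_k\beta_k\innp{r_k,y_k-z}+\beta_k^2\norm{r_k}^2,\\
\norm{x_k-z}^2&=\norm{y_k-z}^2+2\innp{r_k,y_k-z}+\norm{r_k}^2.
\end{align*}
For (i), subtract $\sigma_k^2$ times the second line from the first, and use $\norm{w+w'}^2\le\norm{w}^2+2\innp{w',w+w'}$.

If $z=p\in\zer A$, then $\innp{r_k,y_k-p}\ge0$ by monotonicity. This gives (ii), because $2\sigma_k\gamma_k=\kappa_k+\gamma_k^2$. It also allows us to compare the expansions term by term. We get $\norm{r_k}\le\norm{x_k-p}$ and $\norm{w}\le\xi_k\norm{x_k-p}$, whence (iii).
\end{proof}

\begin{proposition}\label{prop:bounded}
Suppose that $\zer A\ne\varnothing$ and that, for some $M\in\RR_+$, eventually
\begin{equation}\label{eq:B}
\xi_k\le1\qquad\text{and}\qquad\norm{v_k}+\abs{\phi_k}\le M(1-\xi_k)+\epsilon_k.
\end{equation}
Then $(x_k)$, $(r_k)$, and $(y_k)$ are bounded.
\end{proposition}

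\begin{proof}
Let $p\in\zer A$. Eventually $\norm{v_k-\phi_kp}\le(1+\norm p)\bigl(M(1-\xi_k)+\epsilon_k\bigr)$. Now combine Lemma~\ref{lem:basic}(iii) with Lemma~\ref{lem:seq}(ii), taking $s_k=\norm{x_k-p}$ and $a_k=1-\xi_k$.
\end{proof}

\subsection*{Asymptotic regularity}

The next estimate is needed only to obtain $r_k\to0$ in case (ii) of Theorem~\ref{thm:weak}.

\begin{lemma}\label{lem:res}
If $\abs{\beta_k}\le1$, then $\norm{r_{k+1}}\le\max\{1,c_{k+1}/c_k\}\norm{r_k}+\norm{h_k}$.
\end{lemma}

\begin{proof}
Set $\theta:=c_{k+1}/c_k$, $a:=\theta r_k$, and $b:=\beta_kr_k+h_k$. By \eqref{eq:rec}, $y_{k+1}-y_k=b-r_{k+1}$. So monotonicity at $y_k$ and $y_{k+1}$ says that $\innp{r_{k+1}-a,b-r_{k+1}}\ge0$, that is, $\norm{2r_{k+1}-a-b}\le\norm{a-b}$. Hence
\[
2\norm{r_{k+1}}\le\norm{a+b}+\norm{a-b}\le\bigl(\abs{\theta+\beta_k}+\abs{\theta-\beta_k}\bigr)\norm{r_k}+2\norm{h_k}.
\]
The coefficient of $\norm{r_k}$ equals $2\max\{\theta,\abs{\beta_k}\}$.
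\end{proof}

\subsection*{Equivalence of boundedness and the existence of a zero}

\begin{theorem}\label{thm:zero}
Suppose that \eqref{eq:B} holds eventually, that $\bar c:=\inf_kc_k>0$, and that
\begin{equation}\label{eq:Z}
v_k\to0,\qquad\phi_k\to0,\qquad\liminf_k\abs{\gamma_k}>0.
\end{equation}
Then $(x_k)$ is bounded if and only if $\zer A\ne\varnothing$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:bounded} gives one implication. Conversely, let $(x_k)$ be bounded. Since $\gamma_ky_k=x_{k+1}-\beta_kx_k-v_k$, we have $R:=\sup_k\norm{y_k}<\infty$, and $(r_k)$ is bounded. Eventually $\abs{\beta_k}\le1$, so that $\gamma_k\ge-\phi_k$ and $\kappa_k\ge\sigma_k^2-1$. By \eqref{eq:Z}, it follows that $\liminf_k\sigma_k\gamma_k>0$ and $\liminf_k\kappa_k\ge0$. For each fixed $z$, Lemma~\ref{lem:basic}(i) now gives
\begin{equation}\label{eq:drift}
\norm{x_{k+1}-z}^2\le\norm{x_k-z}^2-2\sigma_k\gamma_k\innp{r_k,y_k-z}+o(1)\qquad(k\to\infty).
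\end{equation}

Fix $n\ge1$ and set $z_n:=\J_{nA}0$, so that $-z_n/n\in Az_n$. If $\norm{z_n}>R$, then monotonicity yields
\[
(\forall k\in\NN)\quad\innp{r_k,y_k-z_n}\ge\frac{c_k}n\innp{z_n,z_n-y_k}\ge\frac{\bar c}n\norm{z_n}\bigl(\norm{z_n}-R\bigr)>0.
\]
By \eqref{eq:drift}, $\norm{x_k-z_n}^2$ would then eventually fall by at least a fixed positive amount at every step, which is impossible. So $\norm{z_n}\le R$ for all $n$. Thus $-z_n/n\to0$ and $(z_n)$ has a weak sequential cluster point, which lies in $\zer A$ by Fact~\ref{fact:A}(ii).
\end{proof}

\begin{remark}\label{rem:zero}
We deduce \cite[Theorems~3.11 and 3.12]{Ouyang}. Here and in later remarks we recall only the hypotheses that we need. Note that the condition $c_k\to\infty$, which \cite{Ouyang} often allows, implies $\inf_kc_k>0$.
\begin{enumerate}
\item \cite[Theorem~3.11]{Ouyang} asserts the equivalence above. It assumes that $\xi_k\le1$ and that $\abs{\alpha_k}$, $\norm{\delta_ke_k}$, and $\abs{\phi_k}$ are summable. In each of its three cases, $\inf_kc_k>0$ and $\liminf_k\abs{\gamma_k}>0$. So Theorem~\ref{thm:zero} applies with $M=0$.

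\item \cite[Theorem~3.12(i)]{Ouyang} asserts that $(x_k)$ is bounded if $\zer A\ne\varnothing$ and one of five conditions holds. These provide, respectively:
\begin{itemize}
\item[(I)] $\limsup_k\xi_k<1$, and $(\alpha_k)$ and $(\delta_ke_k)$ are bounded (so is $(\phi_k)$, as $\abs{\phi_k}\le1+\xi_k$);
\item[(II)] $\xi_k\le1$, and each of $\abs{\alpha_k}$, $\norm{\delta_ke_k}$, $\abs{\phi_k}$ is summable or $O(1-\xi_k)$;
\item[(III)] $\abs{\alpha_k}\le1-\xi_k$, and $\norm{\delta_ke_k}$ and $\abs{\phi_k-\alpha_k}$ are summable;
\item[(IV)] $\abs{\delta_k}\le1-\xi_k$, $(e_k)$ is bounded, and $\abs{\alpha_k}$ and $\abs{\phi_k-\delta_k}$ are summable;
\item[(V)] $0<\alpha_k\le1-\xi_k$, and $\norm{\delta_ke_k}$ and $\abs{\phi_k-\alpha_k}$ are $o(\alpha_k)$.
\end{itemize}
In every case, each of $\abs{\alpha_k}$, $\norm{\delta_ke_k}$, $\abs{\phi_k}$ is eventually at most a multiple of $1-\xi_k\ge0$ plus a summable term. So \eqref{eq:B} holds and Proposition~\ref{prop:bounded} applies.

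\item \cite[Theorem~3.12(ii)]{Ouyang} asserts the equivalence under one of three further conditions. Each gives $\inf_kc_k>0$, $\alpha_k\to0$, and $\delta_ke_k\to0$. Conditions (a) and (c) give $\beta_k\to0$ and $\gamma_k\to1$. Condition (b) gives $\phi_k-\alpha_k\to0$ and $\liminf_k(\phi_k+\gamma_k/2)>0$. So \eqref{eq:Z} holds in all three cases.

\item The proofs in \cite{Ouyang} first analyze the cluster points of $(x_k)$ in each parameter regime. In four of the six regimes they follow Rockafellar \cite{Rock} and add the normal cone of a ball to $A$, which requires the sum theorem. When $c_k\to\infty$, a zero can be read directly from the iterates; see, e.g., \cite[Lemma~2.1]{Morosanu}. The fact that a bounded resolvent path yields a zero, which is our last step, is classical; see \cite[Chapter~23]{BC}.
\end{enumerate}
\end{remark}

\section{Convergence of generalized proximal point algorithms}\label{sec:conv}

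In this section we keep the notation of Section~\ref{sec:gppa} and assume that
\[
\boxed{\ \zer A\ne\varnothing\qquad\text{and}\qquad\bar c:=\inf_kc_k>0.\ }
\]
Both conditions hold in every case of \cite[Theorems~4.1, 4.4, and 4.5]{Ouyang}.

\subsection*{Weak convergence}

\begin{theorem}\label{thm:weak}
Suppose that $\xi_k\le1$ for all $k$, that $\sum_k(\norm{v_k}+\abs{\phi_k})<\infty$, and that either
\begin{enumerate}
\item $\liminf_k\kappa_k>0$, or
\item $\kappa_k\ge0$ for all $k$, $\sum_k\kappa_k=\infty$, and $\sum_k\abs{c_{k+1}-c_k}<\infty$.
\end{enumerate}
Then $(x_k)$ converges weakly to a zero of $A$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:bounded}, $(x_k)$, $(r_k)$, and $(y_k)$ are bounded. Hence $\norm{h_k}$ is summable, and for each $p\in\zer A$ the last term in Lemma~\ref{lem:basic}(ii) is absolutely summable. By Lemma~\ref{lem:seq}(i), $(\norm{x_k-p})$ converges and $\sum_k\kappa_k\norm{r_k}^2<\infty$.

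In case (i), this gives $r_k\to0$. In case (ii), it gives $\liminf_k\norm{r_k}=0$, while Lemma~\ref{lem:res} gives
\[
\norm{r_{k+1}}\le\norm{r_k}+\bar c^{-1}\abs{c_{k+1}-c_k}\norm{r_k}+\norm{h_k}.
\]
So $(\norm{r_k})$ converges by Lemma~\ref{lem:seq}(i), and again $r_k\to0$.

Thus every weak sequential cluster point of $(x_k)$ is one of $(y_k)$, and it lies in $\zer A$ by \eqref{eq:rec} and Fact~\ref{fact:A}(ii). Fact~\ref{fact:opial} finishes the proof.
\end{proof}

\begin{remark}\label{rem:weak}
\leavevmode
\begin{enumerate}
\item \cite[Theorem~4.1]{Ouyang} has the same conclusion. It assumes that $\xi_k\le1$ and that $\abs{\alpha_k}$, $\norm{\delta_ke_k}$, and $\abs{\phi_k}$ are summable, so $\sigma_k\to1$. Its first three cases assume, respectively, $\gamma_k\to1$, $\limsup_k\abs{\beta_k}<1$, and $\liminf_k\kappa_k>0$. Since $\kappa_k=\sigma_k^2-\beta_k^2$, each implies our condition (i). Its fourth case includes our condition (ii) explicitly.

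\item The outline of the proof is the classical one of \cite{Rock,EB,MX}. The saving comes from Lemma~\ref{lem:res}, a variable-stepsize form of the known monotonicity of Krasnosel'ski\u{\i}--Mann residuals. It replaces the long proof of \cite[Proposition~3.9]{Ouyang}, modeled on \cite[Theorem~3.6]{MX}, which uses resolvent identities and treats increasing and decreasing stepsizes separately. For $\beta_k+\gamma_k=1$, see also \cite[Theorem~5.4]{Ouyang2}.
\end{enumerate}
\end{remark}

\subsection*{Strong convergence}

\begin{theorem}\label{thm:strong}
Suppose that eventually $\phi_k\in[0,1]$ and $\kappa_k>0$, that $\sum_k\phi_k=\infty$ and $\phi_k/\kappa_k\to0$, and that eventually
\begin{equation}\label{eq:E}
\norm{v_k-\phi_ku}\le\tau_k\phi_k+\epsilon_k,\qquad\text{where }0\le\tau_k\to0.
\end{equation}
Then $x_k\to\Pro_{\zer A}u$.
\end{theorem}

\begin{proof}
Eventually $\abs{\beta_k}<\sigma_k\le1$, so that $1-\xi_k=\phi_k$ and $\kappa_k\le1$. Hence \eqref{eq:B} holds, $(x_k)$ and $(y_k)$ are bounded, $\phi_k\to0$, and $h_k\to0$. Set
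\[
p:=\Pro_{\zer A}u,\qquad L:=2\sup_k\norm{x_k-p},\qquad g_k:=2\innp{u-p,x_{k+1}-p}+L\tau_k.
\]
Since $v_k-\phi_kp=\phi_k(u-p)+(v_k-\phi_ku)$, Lemma~\ref{lem:basic}(ii) shows that eventually
\begin{equation}\label{eq:main}
\norm{x_{k+1}-p}^2\le(1-\phi_k)\norm{x_k-p}^2+\phi_kg_k-\kappa_k\norm{r_k}^2+L\epsilon_k.
\end{equation}

Let $b>0$. We claim that there is $N\in\NN$ such that
\begin{equation}\label{eq:absorb}
(\forall k\ge N)\quad g_k\le b+N\norm{r_k}^2.
\end{equation}
If not, there are indices $k_n\ge n$ with $g_{k_n}>b+n\norm{r_{k_n}}^2$. As $(g_k)$ is bounded, $r_{k_n}\to0$. Passing to a subsequence, we may assume that $y_{k_n}\weakly q$. By \eqref{eq:rec} and Fact~\ref{fact:A}(ii), $q\in\zer A$ and $x_{k_n+1}\weakly q$. Then Fact~\ref{fact:A}(iii) gives the contradiction $b\le\lim_ng_{k_n}=2\innp{u-p,q-p}\le0$.

Eventually $N\phi_k\le\kappa_k$, and then \eqref{eq:main} and \eqref{eq:absorb} yield
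\[
\norm{x_{k+1}-p}^2\le(1-\phi_k)\norm{x_k-p}^2+\phi_kb+L\epsilon_k.
\]
By Lemma~\ref{lem:seq}(ii), $\limsup_k\norm{x_k-p}^2\le b$. Since $b>0$ was arbitrary, $x_k\to p$.
\end{proof}

\begin{remark}\label{rem:strong}
\leavevmode
\begin{enumerate}
\item \cite[Theorems~4.4 and 4.5]{Ouyang} assert that $x_k\to\Pro_{\zer A}u$ in seven cases. In all of them,
\[
\xi_k\le1,\qquad\sum_k(1-\xi_k^2)=\infty,\qquad\limsup_k\abs{\beta_k}<1.
\]
Hence $2\phi_k\ge2(1-\xi_k)\ge1-\xi_k^2\ge0$, and $\sum_k\phi_k=\infty$. If $\phi_k\to0$, then also $\liminf_k\kappa_k>0$ and $\phi_k/\kappa_k\to0$. To apply Theorem~\ref{thm:strong}, it therefore suffices to check that $\phi_k\to0$ and that
\[
v_k-\phi_ku=\delta_ke_k-(\phi_k-\alpha_k)u
\]
is absolutely summable or $o(\phi_k)$. Both follow at once from the hypotheses of each case:
\begin{itemize}
\item In \cite[Theorem~4.4(i)--(iii)]{Ouyang}, $\alpha_k\to0$, and $\norm{\delta_ke_k}$ and $\abs{\phi_k-\alpha_k}$ are summable.
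\item In \cite[Theorem~4.4(iv)]{Ouyang}, $\alpha_k\to0$, $\phi_k/\alpha_k\to1$, and $\delta_ke_k=o(\alpha_k)$.
\item In \cite[Theorem~4.5(i)]{Ouyang}, $\phi_k\to0$, $u=0$, and $\delta_ke_k=o(\phi_k)$.
\item In \cite[Theorem~4.5(ii)--(iii)]{Ouyang}, $\alpha_k\to0$, $\alpha_k/\phi_k\to1$, and $\delta_ke_k=o(\phi_k)$.
\end{itemize}

\item The proofs in \cite{Ouyang} first show that all weak sequential cluster points of $(x_k)$ are zeros. This takes three different arguments \cite[Propositions~3.5, 3.7, and 3.10]{Ouyang}, one of which rests on Suzuki's lemma \cite[Lemma~2.2]{Suzuki}. Our proof omits that step.

\item Wang and Cui \cite[Theorem~1]{WC} had already shown that no condition on the variation of the parameters is needed. Their theorem, in the form recalled in \cite[Theorem~2.6]{DP}, has $\phi_k=\alpha_k\to0$, $\beta_k\ge0$, and $\liminf_k\gamma_k>0$. It follows from Theorem~\ref{thm:strong} because then $\kappa_k\ge\gamma_k^2$.

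Their proof is laid out in \cite[Section~2.3]{DP}. It passes to an auxiliary error-free iteration, derives an inequality like \eqref{eq:main}, and asks whether the distance to $p$ is eventually decreasing. Each of the two cases has its own compactness argument, and the second needs the index sequence of Maing\'e \cite[Lemma~3.1]{Mainge}. Other treatments move this work into a lemma on real sequences with a hypothesis on subsequences; see \cite{SY} and, recently, \cite[Lemma~3.1]{BGBS}. Since \eqref{eq:absorb} holds at every large index, we need no auxiliary iteration, no case distinction, and no such lemma.

\item The compactness argument behind \eqref{eq:absorb} is the usual one, as in \cite[Theorem~5.1]{Xu}. That the projection inequality almost holds at almost fixed points is familiar from proof mining; see \cite[Proposition~3.16]{DP}. Keeping a negative residual term in the recursion is also a known device for Halpern-type methods. We claim no priority for these ingredients. The simplification lies in combining them into the bound \eqref{eq:absorb}, which can be substituted directly into \eqref{eq:main}.
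\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{BGBS} P.~Barros, V.~Guigues, R.~Behling, and L.-R.~Santos. New operator designs for Halpern iterations with explicit rates under H\"older error bounds. arXiv:2601.14451, 2026.

\bibitem{BC} H.~H.~Bauschke and P.~L.~Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{DP} B.~Dinis and P.~Pinto. Quantitative results on the multi-parameters proximal point algorithm. \emph{J. Convex Anal.}, 28:729--750, 2021. Numbering as in arXiv:1912.10175.

\bibitem{EB} J.~Eckstein and D.~P.~Bertsekas. On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Programming}, 55:293--318, 1992.

\bibitem{Mainge} P.-E.~Maing\'e. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. \emph{Set-Valued Anal.}, 16:899--912, 2008.

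\bibitem{MX} G.~Marino and H.-K.~Xu. Convergence of generalized proximal point algorithms. \emph{Commun. Pure Appl. Anal.}, 3:791--808, 2004.

\bibitem{Morosanu} G.~Moro\c{s}anu. A proximal point algorithm revisited and extended. arXiv:1703.04051, 2017.

\bibitem{Ouyang} H.~Ouyang. Weak and strong convergence of generalized proximal point algorithms with relaxed parameters. arXiv:2110.07015, 2021. Version dated March 27, 2022.

\bibitem{Ouyang2} H.~Ouyang. Linear convergence of generalized proximal point algorithms for monotone inclusion problems. arXiv:2203.10720, 2022.

\bibitem{Rock} R.~T.~Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14:877--898, 1976.

\bibitem{SY} S.~Saejung and P.~Yotkaew. Approximation of zeros of inverse strongly monotone operators in Banach spaces. \emph{Nonlinear Anal.}, 75:742--750, 2012.

\bibitem{Suzuki} T.~Suzuki. Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals. \emph{J. Math. Anal. Appl.}, 305:227--239, 2005.

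\bibitem{WC} F.~Wang and H.~Cui. On the contraction-proximal point algorithms with multi-parameters. \emph{J. Global Optim.}, 54:485--491, 2012.

\bibitem{Xu} H.-K.~Xu. Iterative algorithms for nonlinear operators. \emph{J. London Math. Soc. (2)}, 66:240--256, 2002.

\end{thebibliography}

\end{document}
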